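# A Sharp Filter Bandwidth for Extremum Seeking through a Distributed Wave PDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremum seeking controllers for PDE actuators commonly contain a low-pass filter whose bandwidth $c$ must be "large enough". We determine how large for the controller of Muchave, Coutinho, Oliveira and Krstić, in which a quadratic map is driven by the spatial integral of an undamped wave on $[0,D]$. The average system is asymptotically stable for $c>KD|H|$, where $K$ is the adaptation gain and $H$ the Hessian. The actual threshold is $c^*=8KDy^*/a^2$, provided that the maximum $y^*$ is positive, the dither amplitude $a$ is small, and the boundary damping gain is not too small. These conditions are explicit. For $c>c^*$, every sufficiently high admissible dither frequency yields a locally asymptotically stable periodic regime near the optimum. Smooth perturbations decay like $t^{-1/2}$, and this uniform rate is optimal. For $KD|H|<c<c^*$, there are arbitrarily high frequency bands in which no regime of this kind is stable. If also $c<c^*/2$, such frequencies have positive lower density, which tends to one as $a\to0$. In the published example $c^*=400$, whereas averaging gives $0.2$.

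**Keywords:** Extremum seeking; distributed wave models; averaging; parametric resonance; polynomial stability.

## 1 Introduction

Extremum seeking control (ESC) tunes the input of an unknown map by adding a small sinusoid and correlating the response with it. Since [12], its stability has usually been proved by averaging. One shows that the average loop is stable and concludes that the true loop is stable once the dither is fast enough.

This program has been carried over to actuators with delay [17], diffusion [5], wave dynamics [16] and distributed diffusion [3]. The compensators in these designs need the Hessian of the map, which is replaced by the oscillating estimate $\hat H$ of [6]. The control law is then passed through a filter $c/(s+c)$ so that the averaging theorem of [8] can be invoked.

Muchave, Coutinho, Oliveira and Krstić [15] treat a map whose input is the spatial integral of a wave, building on the compensator of [1]. They state local exponential stability for large $c$ and large dither frequency $\omega$, and their proof lets $c\to\infty$. The closest result for finite $c$ is that of Biazetto et al. [2] for an Euler–Bernoulli beam. They filter only the map-dependent terms and obtain an explicit bandwidth condition for the average system. A high-frequency estimate then shows that this condition also suffices for the true loop.

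This paper asks how large $c$ must be in [15] for every sufficiently fast dither to be safe. The average system requires $c$ to exceed the *mean* of $-KD\hat H$. We show that the true loop requires $c$ to exceed its *peak*, $c^*=8KDy^*/a^2$. For a quadratic map with $y^*>|H|a^2/4$, the results are as follows.

- If $c>c^*$ and the two inequalities in Assumption 2 hold, the loop is locally asymptotically stable for all large admissible $\omega$. The optimal uniform decay rate for smooth data is $t^{-1/2}$, so the exponential rate stated in [15] does not hold for this regime. At the high natural frequencies of the string, the boundary input converges exactly to its optimal value (Theorem 1).
- If $KD|H|<c<c^*$, there are arbitrarily high frequencies at which no periodic regime near the optimum, in the sense of Definition 1, is stable. For fixed $c$ and small $a$, this happens at most large frequencies (Theorem 2).

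Informally, the filter turns the boundary damper into a tip mass. A mode of frequency $\mu$ is then damped at a rate of order $\mu^{-2}$, and $\hat H$ pumps it at a rate of the same order. A faster dither merely excites higher modes. For suitable $\omega$, a wave packet returns to the actuator each time $-\hat H$ is at its peak.

Several ingredients are classical. Compact feedback cannot stabilize an infinite-dimensional oscillator exponentially [7]. Time-periodic feedback of a string can resonate with the travel time of rays [14], and the synchronized packet is the pulse of an actively mode-locked laser [13]. We also use the harmonic transfer operators of [18]. To our knowledge, the threshold and both theorems are new.

Section 2 formulates the problem. Section 3 studies the average system and the linearized loop, and Section 4 proves the theorems. Section 5 evaluates them on the example of [15], and Section 6 concludes.

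**Preliminaries:** We write $\overline{\mathbb C}_+=\{\operatorname{Re}s\ge0\}$. A $2\pi$-periodic function $\rho$ has Fourier coefficients $\rho_j$, and the same letter denotes convolution with $(\rho_j)$ on $\ell_2(\mathbb Z)$. Constants $C$ and $\mathcal O(\cdot)$ terms may depend on all fixed parameters but not on $\omega$. The upper density of a set $S$ is $\limsup_{L\to\infty}|S\cap[0,L]|/L$, where $|\cdot|$ is outer Lebesgue measure.

## 2 Extremum Seeking Control Formulation

### 2.1 Map and Actuation Dynamics

The plant is

$$\partial_{tt}\alpha=\partial_{xx}\alpha,\qquad \partial_x\alpha(0,t)=0,\qquad \alpha(D,t)=\theta(t),$$

$$\Theta(t)=\int_0^D\alpha(x,t)\,dx,\qquad y=y^*+\frac H2(\Theta-\Theta^*)^2,\qquad H<0 .$$

### 2.2 Probing Signals and Control Law

A frequency $\omega>0$ is *admissible* if $\sin(\omega D)\neq0$. The design of [15] uses

$$\beta(x,t)=\frac{a\omega\cos(\omega x)}{\sin(\omega D)}\sin\omega t,\qquad \theta=\hat\theta+\beta(D,t),\qquad \dot{\hat\theta}=U,$$

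and the estimates $\hat G=\frac2a\,y\sin\omega t$ and $\hat H=-\frac8{a^2}\,y\cos2\omega t$. With $u=\partial_t(\alpha-\beta)$ and positive $K,c_0,c$, the control law is

$$\frac{\dot U}{c}+U=K\hat G+K\hat H\Big[c_0D\int_0^Du\,dx+\int_0^D\frac{D^2-x^2}{2}\,\partial_tu\,dx\Big]-c_0\int_0^D\partial_tu\,dx. \tag{1}$$

Two integrations by parts show that the second integral in the bracket equals $D\hat\theta-\Theta+a\sin\omega t$. In [15, (82)–(83)] the term $D\hat\theta$ is printed with the opposite sign. We use the integral itself, as in [15, (77)].

### 2.3 Error Dynamics

Set

$$\lambda=KD|H|,\qquad c^*=\frac{8KDy^*}{a^2},\qquad b=\frac{c^*}{2}-\lambda,$$

and introduce the normalized errors

$$v=\frac{\alpha-\beta-\Theta^*/D}{a},\quad \eta=\frac{DU}{a},\quad \vartheta=\int_0^Dv\,dx,\quad Z=Dv(D,t)+c_0D\int_0^D\partial_tv\,dx .$$

Then $\Theta-\Theta^*=a(\vartheta+\sin\omega t)$, and the bracket in (1) equals $a(Z-\vartheta)$. The closed loop is

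$$\partial_{tt}v=\partial_{xx}v,\qquad \partial_xv(0,t)=0,\qquad D\,\partial_tv(D,t)=\eta, \tag{2}$$

$$\dot\eta/c=-\eta-c_0D\,\partial_xv(D,t)+f(\omega t,\vartheta,Z), \tag{3}$$

where

$$f(\phi,\vartheta,Z)=\Big[\frac{c^*}2-2\lambda(\vartheta+\sin\phi)^2\Big]\Big[\frac{\sin\phi}2-2(Z-\vartheta)\cos2\phi\Big].$$

The state is $X=(v,\partial_tv,\eta)\in H^1\times L_2\times\mathbb R$, and solutions are understood in the mild sense. With $\zeta=Z+\eta/c$, we use the equivalent norm

$$\|X\|^2=c_0D^2\big(\|\partial_xv\|^2+\|\partial_tv\|^2\big)+\eta^2/c+c\zeta^2 .$$

Both $\vartheta$ and $Z$ are bounded functionals of $X$.

### 2.4 Objective

**Definition 1.** Let $\Pi=2\pi/\omega$. A $\Pi$-periodic solution of (2)–(3) is *$R$-regular* if $\omega|\vartheta(t)|+|Z(t)|\le R$ for all $t$. The frequency $\omega$ is *$R$-stable* if some $R$-regular solution is Lyapunov stable.

This class includes periodic solutions of size $\mathcal O(1/\omega)$, which are those predicted by averaging. We ask for which $c$ all large admissible frequencies are $R$-stable for some fixed $R$. The first assumption below holds throughout. The second is needed only for stability.

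**Assumption 1.** $c>\lambda$ and $b>0$. The latter means $y^*>|H|a^2/4$.

**Assumption 2.** $c_0\ge\min\{1,\lambda D\}$ and $c^*\ge50\max\{\lambda,\,1/(c_0D)\}$.

The last inequality holds for all sufficiently small $a$.

## 3 Average and Linearized Closed-Loop Systems

### 3.1 Average Closed-Loop System

The mean of $f$ over $\phi$ is $-\lambda Z$. We therefore write (2)–(3) as

$$\dot X=\mathcal AX+Bd,\qquad B=(0,0,c),\qquad d=f+\lambda Z, \tag{4}$$

so that $\dot X=\mathcal AX$ is the average system. The domain $\mathcal D$ of $\mathcal A$ consists of the states in $H^2\times H^1\times\mathbb R$ that satisfy the boundary conditions in (2). It carries the graph norm.

**Lemma 1.** *For any input $d$ and any $T>0$, solutions of (4) satisfy*

$$\sup_{[0,T]}\|X\|+\|(Z,\vartheta)\|_{L_2(0,T)}\le C\big(\|X(0)\|+\|d\|_{L_2(0,T)}\big), \tag{5}$$

*with $C$ independent of $T$. If $d\in L_2(0,\infty)$, then $X(t)\to0$. If $X(0)\in\mathcal D$ and $d\in H^1(0,\infty)$, then $\|X\|_{L_2(0,\infty)}\le C(\|X(0)\|_{\mathcal D}+\|d\|_{H^1})$.*

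**Proof.** Equations (2)–(3) give $\dot\zeta=d-\lambda Z$, and hence

$$\frac12\frac{d}{dt}\|X\|^2=-\Big(1-\frac\lambda c\Big)\eta^2-c\lambda\zeta^2+(\eta+c\zeta)d. \tag{6}$$

Thus $\mathcal A$ is dissipative. It is boundedly invertible by direct integration, so it generates a contraction semigroup. Young's inequality in (6) gives (5) for $X$ and $Z$.

Next write $v=h(t+x)+h(t-x)$. Then

$$(1+c_0)h(t+D)+(1-c_0)h(t-D)=Z(t)/D,\qquad \vartheta(t)=\int_{t-D}^{t+D}h. \tag{7}$$

Since $|1-c_0|<1+c_0$, we obtain $\|h\|_{L_2(-D,T+D)}\le C(\|X(0)\|+\|Z\|_{L_2(0,T)})$. This completes (5).

For smooth data, $\dot X$ solves (4) with input $\dot d$, so the same estimate bounds $\|h'\|_{L_2}$. The last assertion follows from $\|\partial_xv\|^2+\|\partial_tv\|^2=2\int_{t-D}^{t+D}h'^2$ and (6).

When $d=0$, the norm is nonincreasing. It therefore tends to zero for data in $\mathcal D$, and for all data by density. For $d\in L_2$, truncate $d$ and apply (5) to its tail. □

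The transfer functions of (4) are $Z=W(s)d$ and $\vartheta=F(s)Z$, where

$$\frac1{W(s)}=p(s)=s+\lambda+\frac{s^2}{c(1+c_0\tanh Ds)},\qquad F(s)=\frac{\tanh Ds}{Ds(1+c_0\tanh Ds)} .$$

Both $p$ and $F$ are analytic on $\overline{\mathbb C}_+$, and $W$ is bounded there by (5). Since $\operatorname{Re}\tanh Ds\ge0$, we also have $|F(s)|\le1/(c_0D|s|)$ on $\overline{\mathbb C}_+$.

### 3.2 High-Frequency Resonances

For $n\in\mathbb Z$, let

$$\omega_n=\Big(n+\frac12\Big)\frac\pi D,\qquad \kappa=\frac{cc_0}D,\qquad \mu_n=\omega_n+\frac\kappa{\omega_n} .$$

Define $\Sigma(s)=\omega_n^2(s-i\mu_n)/\kappa$, where $\omega_n$ is chosen nearest to $\operatorname{Im}s$.

**Lemma 2.** *Along a sequence with $|s|\to\infty$, $p(s)$ is bounded if and only if $\Sigma(s)$ is bounded. In that case $p(s)+\Sigma(s)\to\lambda-c$.*

**Proof.** Suppose that $P=p(s)-\lambda$ is bounded. Solving the definition of $p$ for $\coth Ds$ gives

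$$\tanh\big(D(s-i\omega_n)\big)=\coth Ds=-\frac{cc_0(s-P)}{s^2+cs-cP}=-\frac{cc_0}s+\frac{cc_0(P+c)}{s^2}+\mathcal O(s^{-3}).$$

Hence $s=i\mu_n-\kappa(P+c)/\omega_n^2+\mathcal O(\omega_n^{-3})$, as claimed.

Conversely, if $\Sigma$ is bounded, then $\coth Ds=cc_0(i/\omega_n+\Sigma/\omega_n^2)+\mathcal O(\omega_n^{-3})$. Therefore

$$\frac1{c(1+c_0\tanh Ds)}=\frac i{\omega_n}+\frac{\Sigma+c}{\omega_n^2}+\mathcal O(\omega_n^{-3}).$$

Since $s^2=-\omega_n^2+\mathcal O(1)$, we get $p=\lambda-c-\Sigma+\mathcal O(1/\omega_n)$. □

In particular, $W(i\mu_n)\to-1/(c-\lambda)$, so the average system does not attenuate all fast inputs. By Hurwitz's theorem, $p$ has zeros

$$\varsigma_n=i\mu_n-\kappa\,(c-\lambda+o(1))/\omega_n^2, \tag{8}$$

and these are eigenvalues of $\mathcal A$.

**Lemma 3.** *Let $\omega\to\infty$ while $s$ stays bounded. Then $p(s+ij\omega)$ stays bounded for at most two nonzero integers $j$.*

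**Proof.** By Lemma 2, each such $j$ satisfies

$$\operatorname{Im}s+j\omega=\omega_{n_j}+\frac{\kappa}{j\omega}+\mathcal O(\omega^{-2}).$$

Given three distinct indices, add these relations with the weights $(e_1,e_2,e_3)=(j_2-j_3,\,j_3-j_1,\,j_1-j_2)$. The left side vanishes. The sum $\sum e_k\omega_{n_{j_k}}$ lies in $(\pi/D)\mathbb Z$ and tends to zero, so it eventually vanishes too. Hence $\sum e_k/j_k=0$. The three points $(j_k,1/j_k)$ of a hyperbola would then be collinear, which is impossible. □

### 3.3 Linearization along a Regular Solution

Expanding $f$ gives

$$f+\lambda Z=f_0-\rho Z+\vartheta\tilde f, \tag{9}$$

where $\tilde f$ is a polynomial in $(\vartheta,Z)$ with trigonometric coefficients, and

$$f_0=\frac{2b-\lambda}4\sin\phi+\frac\lambda4\sin3\phi,\qquad \rho=2b\cos2\phi+\lambda\cos4\phi,\qquad \max\rho=c^*-\lambda .$$

Along an $R$-regular solution $(\vartheta^\Pi,Z^\Pi)$, viewed as a function of $\phi=\omega t$, the linearization is (4) with

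$$d=-\rho^\Pi Z-m^\Pi\vartheta,\qquad \rho^\Pi=\rho+\mathcal O(1/\omega),\qquad m^\Pi=g-\rho+\mathcal O(1/\omega), \tag{10}$$

where

$$g=-\lambda\cos2\phi+4\lambda(\sin\phi-\sin3\phi)Z^\Pi .$$

For $s\in\overline{\mathbb C}_+$ put $s_j=s+ij\omega$. Let $\mathbf p,\mathbf W,\mathbf F$ be the diagonal operators on $\ell_2(\mathbb Z)$ with entries $p(s_j),W(s_j),F(s_j)$, and let

$$\mathbf M=\rho^\Pi+m^\Pi\mathbf F .$$

Solutions of the linearization with $Z=\sum z_je^{s_jt}$ correspond to null vectors of $I+\mathbf W\mathbf M$. For $\operatorname{Re}s>0$, the operator $\mathbf W\mathbf M$ is analytic in $s$, and it is compact by Lemma 2.

The next lemma controls the high harmonics. It is where $c^*$ enters.

**Lemma 4.** *Let $c>c^*$. There are $R_0$ and $C$ with the following property. If $s\in\overline{\mathbb C}_+$, and $z\in\ell_2$ is supported in a set $S$ on which $|s_j|\ge R_0$, then*

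$$\|z\|\le C\|(\mathbf p+t\rho)z\|_{\ell_2(S)}\qquad\text{for all }t\in[0,1].$$

**Proof.** Let $E$ be the norm on the right, and let $\delta=(c-c^*)/2$. Fix $M>0$. Since $\operatorname{Re}\Sigma\ge0$ on $\overline{\mathbb C}_+$, Lemma 2 gives $R_0$ such that $|s_j|\ge R_0$ and $|p(s_j)|\le M$ imply $\operatorname{Re}p(s_j)\le\lambda-c+\delta$.

Split $z=z'+z''$, where $z'$ carries the indices with $|p(s_j)|\le M$. Then

$$M\|z''\|\le E+\|\rho\|_\infty\|z\|,\qquad \delta\|z'\|\le E+\|\rho\|_\infty\|z''\| .$$

The second inequality follows by pairing with $z'$ and using $t\rho\le c^*-\lambda$. For large $M$, the two inequalities give the claim. □

The following lemma controls a single low harmonic. For $s=i\nu$, set

$$\tau=\tan D\nu,\qquad r=\frac\tau{D\nu},\qquad q=(1+ic_0\tau)\,p=(\lambda+i\nu)(1+ic_0\tau)-\frac{\nu^2}c .$$

For real $g_0$ and $\tilde p=p+g_0F$, direct calculation gives

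$$\frac F{\tilde p}=\frac r{q+g_0r},\qquad \operatorname{Re}\frac{1-F}{\tilde p}=\frac{\mathcal N}{|q+g_0r|^2}, \tag{11}$$

where

$$\mathcal N=(1-r)(\lambda+g_0r)+\Big(\lambda c_0^2+\frac{c_0}D\Big)\tau^2-(1-r)\frac{\nu^2}c .$$

**Lemma 5.** *Let Assumption 2 hold, $c>c^*$, and $|g_0|\le\lambda/3$. Then $\tilde p$ has no zero in $\overline{\mathbb C}_+$. On the imaginary axis, the quantities*

$$A_1=\max\Big\{0,-\operatorname{Re}\frac{1-F}{\tilde p}\Big\},\qquad A_2=\lambda\Big|\frac F{\tilde p}\Big|$$

*satisfy $cA_1+\frac54A_2\le1.95$.*

**Proof.** By continuity we may assume that $\tau$ is finite and nonzero. With $x=D\nu$, we have $1/F=x\cot x+ic_0x$. If $c_0\ge1$, then $|1/F|\ge|x/\sin x|\ge1$. If $c_0\ge\lambda D$, the Cauchy–Schwarz inequality gives

$$|1/F|\,|1+i\nu/\lambda|\ge|x\cot x|+x^2\ge|\cos x|+\sin^2x\ge1 .$$

In both cases $\lambda|F|\le|\lambda+i\nu|$.

Let $w=q/(\lambda+i\nu)$. Then $\operatorname{Re}w\ge1-\lambda/c\ge0.98$ and $|1+ic_0\tau|\le|w|+|\nu|/c$. Hence

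$$\lambda\Big|\frac Fp\Big|=\frac{\lambda|F|}{|\lambda+i\nu|}\,\frac{|1+ic_0\tau|}{|w|}\le1+\frac1{0.98\,c_0Dc}\le\frac{50}{49}.$$

The maximum principle extends this bound to $\overline{\mathbb C}_+$. Thus $\tilde p\ne0$ there, and $A_2\le150/97$. This settles the case $A_1=0$.

Checking $|r|\le1$, $r>1$ and $r<-1$ separately, and using $r^2\le1+\tau^2$, we find

$$(1-r)(\lambda+g_0r)\ge-\tfrac23\lambda\max\{0,r^2-1\}\ge-\tfrac23\lambda\tau^2 .$$

Assumption 2 gives $\lambda c_0^2+\frac23c_0/D\ge\frac23\lambda$ and $c_0Dc\ge50$. Therefore

$$-\mathcal N\le\frac{\nu^2}c\Big(1-r-\frac{50}3r^2\Big)\le1.015\,\frac{\nu^2}c .$$

If $A_1>0$, the middle expression is positive, so $|r|<0.28$. Then $|q+g_0r|\ge0.88|\lambda+i\nu|$, and (11) gives $cA_1\le1.32$ and $A_2\le0.32$. □

The last lemma produces the unstable packet. It is a case of the known approximation by the complex harmonic oscillator [4, 10], and we include a short proof.

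**Lemma 6.** *As $\gamma\downarrow0$, the operator $\rho-\frac{i\gamma}4\partial_\phi^2$ on $\pi$-periodic functions has an eigenvalue tending to $c^*-\lambda$.*

**Proof.** Put $2\phi=\gamma^{1/4}\xi$ with $|\phi|\le\pi/2$. The operator becomes $c^*-\lambda-\gamma^{1/2}\mathcal B_\gamma$, where $\mathcal B_\gamma=i\partial_\xi^2+V_\gamma$ and

$$4b\xi^2/\pi^2\le V_\gamma\le(b+2\lambda)\xi^2,\qquad V_\gamma\to(b+2\lambda)\xi^2\ \text{ locally uniformly}.$$

The limit operator on $L_2(\mathbb R)$ is sectorial and has compact resolvent. It has the eigenvalue $E=e^{-i\pi/4}\sqrt{b+2\lambda}$, with the Gaussian eigenfunction $e^{-iE\xi^2/2}$. Choose a circle around $E$ that meets none of its eigenvalues.

The resolvents of $\mathcal B_\gamma$ are uniformly bounded on this circle for small $\gamma$. Otherwise there would be unit vectors $z$ with $(\mathcal B_\gamma-E_\gamma)z\to0$ and $E_\gamma$ on the circle. The real and imaginary parts of the quadratic form bound $\|\xi z\|$ and $\|z'\|$. A subsequence would then converge in $L_2$ to an eigenfunction of the limit, with eigenvalue on the circle.

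If $\mathcal B_\gamma$ had no eigenvalue inside the circle along a sequence $\gamma\to0$, the maximum principle would bound its resolvent at $E$. This is impossible, because cutoffs of the Gaussian are approximate null vectors of $\mathcal B_\gamma-E$. □

## 4 Stability and Convergence Analysis

### 4.1 Bandwidth above the Threshold

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $c>c^*$. There are $\bar\omega,R,\delta,C>0$ such that, for every admissible $\omega>\bar\omega$, system (2)–(3) has an $R$-regular solution $X^\Pi$. For every solution whose deviation $\tilde X=X-X^\Pi$ satisfies $\|\tilde X(0)\|\le\delta$, the following hold.*

*(i) $\|\tilde X(t)\|\le C\|\tilde X(0)\|$ for all $t\ge0$, and $\tilde X(t)\to0$. Moreover,*

$$\limsup_{t\to\infty}\Big|\hat\theta-\frac{\Theta^*}D\Big|\le\frac C\omega,\quad \limsup_{t\to\infty}|\Theta-\Theta^*|\le a+\frac C\omega,\quad \limsup_{t\to\infty}|y-y^*|\le\frac{|H|}2\Big(a+\frac C\omega\Big)^2 .$$

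*(ii) If $\tilde X(0)\in\mathcal D$, then $\|\tilde X(t)\|\le C_\omega t^{-1/2}\|\tilde X(0)\|_{\mathcal D}$, where $C_\omega$ may depend on $\omega$. No estimate of this form, valid for all small data, holds with a factor $o(t^{-1/2})$.*

*(iii) If $\omega=\omega_n$ for some $n$, then $\theta(t)\to\Theta^*/D$.*

**Proof.**

*Step 1: the periodic solution.* Take $s=0$ and work with functions of $\phi$ that have only odd harmonics. This class is preserved because $f(\phi+\pi,-\vartheta,-Z)=-f(\phi,\vartheta,Z)$.

If $(I+t\mathbf W\rho)z=e$, then $(\mathbf p+t\rho)(z-e)=-t\rho e$. For $\omega\ge R_0$, Lemma 4 therefore gives $\|z\|\le C\|e\|$, uniformly in $t\in[0,1]$. By the method of continuity, $I+\mathbf W\rho$ has a uniformly bounded inverse on this class in $L_2$. The same holds in $H^2$, because $\mathbf W$ commutes with difference quotients in $\phi$ and $\rho$ is smooth.

By (9), a periodic output is a fixed point of

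$$Z\mapsto(I+\mathbf W\rho)^{-1}\mathbf W\big[f_0+(\mathbf FZ)\,\tilde f(\phi,\mathbf FZ,Z)\big].$$

The space $H^2$ is an algebra, and $\|\mathbf F\|=\mathcal O(1/\omega)$ on odd harmonics. For large $\omega$, this map is thus a contraction on a ball of fixed radius. We obtain $Z^\Pi=\mathcal O(1)$ and $\vartheta^\Pi=\mathcal O(1/\omega)$ in $H^2$. The periodic solution $h$ of (7) then defines an $R$-regular solution $X^\Pi$.

*Step 2: limits of the coefficient $g$.* Consider any sequence $\omega\to\infty$. Along a subsequence, $Z^\Pi\to Z^\infty$ uniformly, and $p(ik\omega)\to p_k\in\mathbb C\cup\{\infty\}$ for each odd $k$. We claim that the limit of $g$ satisfies

$$|g_0|\le\lambda/3,\qquad |g_{\pm2}|\le0.55\lambda,\qquad |g_j|\le\lambda/4\ \text{ for all other }j. \tag{12}$$

If $p_k=\infty$, then $Z^\infty_k=0$. Otherwise $\operatorname{Re}p_k=\lambda-c$ and $p_kZ_k^\infty=(f_0-\rho Z^\infty)_k$. By Lemma 3 and conjugate symmetry, the second case occurs for at most one pair $\pm k$.

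If there is no such pair, or if $k\ge5$, then $Z^\infty=0$ and (12) holds. If $k=3$, then $|Z^\infty|\le\lambda/(4(c-\lambda))\le1/196$, and (12) holds again.

If $k=1$, write $p_1=\lambda-c+i\xi$ and $Z^\infty=Z_s\sin\phi+Z_c\cos\phi$. With $c_\pm=c-\lambda\pm b$, the equation for $Z_1^\infty$ gives

$$Z_s=-\frac{2b-\lambda}4\,\frac{c_-}{c_+c_-+\xi^2},\qquad Z_c=\frac{\xi Z_s}{c_-}.$$

Since $c_+>3b$ and $c_->b$, we have $-1/6\le Z_s\le0$ and $|Z_c|\le1/6$. Now (12) follows from

$$g=-\lambda\cos2\phi+2\lambda Z_s(1-2\cos2\phi+\cos4\phi)-2\lambda Z_c\sin4\phi .$$

*Step 3: uniform invertibility.* We claim that, for all large $\omega$,

$$\|(I+\mathbf W\mathbf M)^{-1}\|\le C\qquad\text{whenever }\operatorname{Re}s>0. \tag{13}$$

Since $\mathbf W\mathbf M$ is compact, a uniform lower bound suffices. Suppose instead that there are $\omega\to\infty$, points $s$, and unit vectors $z$ with $(I+\mathbf W\mathbf M)z\to0$. After subtracting the residual from $z$, we have $(\mathbf p+\mathbf M)z\to0$ and $\|z\|\to1$.

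The coefficients in (10) are $\pi$-periodic in $\phi$, so even and odd indices decouple. Shifting $s$ by a multiple of $i\omega$, we may assume that $z$ is supported on even indices and that $|\operatorname{Im}s|\le\omega$. Then $|s_j|\ge\omega$ for all even $j\ne0$.

Suppose that $|s|\to\infty$ or $z_0\to0$ along a subsequence. Then $\mathbf Fz\to0$. Lemma 4, applied after deleting $z_0$ in the second case, gives $z\to0$. This is a contradiction.

We may therefore assume that $s$ converges, that every $z_j$ converges, that the limit of $z_0$ is nonzero, and that (12) holds. We may also assume that $p(s_j)\to P_j\in\mathbb C\cup\{\infty\}$ for each $j$. Let $J$ be the set of even $j\neq0$ with $P_j$ finite. Lemmas 2 and 3 give $|J|\le2$ and $\operatorname{Re}P_j\le\lambda-c$ on $J$.

The limit of $z$ vanishes outside $J\cup\{0\}$. With $F$ and $\tilde p$ evaluated at the limit of $s$, it satisfies

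$$\tilde p\,z_0+\sum_{j\in J}\rho_jz_j=0, \tag{14}$$

$$P_jz_j+\sum_{k\in J}\rho_{j-k}z_k+\big(\rho_j(1-F)+g_jF\big)z_0=0,\qquad j\in J. \tag{15}$$

By Lemma 5, $\tilde p\ne0$, so $(z_j)_{j\in J}\ne0$. In particular $J$ is nonempty, and Lemma 2 shows that the limit of $s$ lies on the imaginary axis.

Eliminate $z_0$ by (14), multiply (15) by $\bar z_j$, sum over $J$, and take real parts. This gives

$$c-\lambda-\delta_J\le A_1|\rho_J|^2+A_2|\rho_J||g_J|/\lambda. \tag{16}$$

Here $|\rho_J|$ and $|g_J|$ are Euclidean norms over $J$. The number $\delta_J$ is $|\rho_{j-k}|$ if $J=\{j,k\}$, and zero if $|J|=1$. The only nonzero coefficients of $\rho$ are $\rho_{\pm2}=b$ and $\rho_{\pm4}=\lambda/2$. There are two cases.

- If $J=\{2,-2\}$, the left side of (16) exceeds $2b$. Also $|\rho_J|^2=2b^2\le bc$ and $|\rho_J||g_J|\le1.1\,b\lambda$.
- Otherwise $\delta_J\le b$, so the left side exceeds $c/2$. Also $|\rho_J|\le c/2$ and $|g_J|\le5\lambda/8$.

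In both cases $2<cA_1+\frac54A_2$. This contradicts Lemma 5 and proves (13).

*Step 4: nonlinear stability.* Add an input $e$ to the linearization, so that $d=-\rho^\Pi Z-m^\Pi\vartheta+e$. We claim that

$$\sup_{[t_0,T]}\|X\|+\|(Z,\vartheta,d)\|_{L_2(t_0,T)}\le C\big(\|X(t_0)\|+\|e\|_{L_2(t_0,T)}\big). \tag{17}$$

Set $e=0$ after $T$. The outputs of the free motion of the average system are square integrable by Lemma 1, so we may absorb them into $e$ and take $X(t_0)=0$. For large $\operatorname{Re}s$, the Laplace transforms then satisfy

$$(\hat d(s_j))_j=\big[I-\mathbf M(I+\mathbf W\mathbf M)^{-1}\mathbf W\big](\hat e(s_j))_j .$$

By (13), the right side continues analytically to $\operatorname{Re}s>0$. Integrating its squared norm over $0\le\operatorname{Im}s\le\omega$ bounds $\hat d$ by $C\|e\|_{L_2}$ in $L_2$ on every vertical line. The Paley–Wiener theorem gives $\|d\|_{L_2}\le C\|e\|_{L_2}$, and (5) gives (17).

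The deviation $\tilde X$ solves this linear system with $|e|\le C\|\tilde X\|(|\tilde Z|+|\tilde\vartheta|)$, as long as $\|\tilde X\|\le1$. For small data this term is absorbed in (17), and a continuation argument gives

$$\sup_{t\ge t_0}\|\tilde X(t)\|+\|(\tilde Z,\tilde\vartheta,\tilde d)\|_{L_2(t_0,\infty)}\le C\|\tilde X(t_0)\|. \tag{18}$$

Lemma 1 now yields $\tilde X\to0$, and the bounds on $\Theta$ and $y$ follow.

Along $X^\Pi$, the derivative $\dot\zeta=f$ is uniformly bounded and $\zeta$ has zero mean. Hence $\eta=c(\zeta-Z)$ is uniformly bounded. Since $v^\Pi(D,\cdot)$ has zero mean, it is $\mathcal O(1/\omega)$. This proves (i).

*Step 5: the rate.* If $\tilde X(0)\in\mathcal D$, the solution is classical, because $f$ is smooth and $Z^\Pi,\vartheta^\Pi\in C^1$. Its time derivative solves the linear system of Step 4 with

$$|e|\le C\|\tilde X\|\big(|\dot{\tilde Z}|+|\dot{\tilde\vartheta}|\big)+C\omega\big(|\tilde Z|+|\tilde\vartheta|\big).$$

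After decreasing $\delta$, (17) and (18) give $\|\tilde d\|_{H^1}\le C_\omega\|\tilde X(0)\|_{\mathcal D}$. By (18) and Lemma 1,

$$t\|\tilde X(t)\|^2\le C\int_0^t\|\tilde X\|^2\le C_\omega\|\tilde X(0)\|_{\mathcal D}^2 .$$

Any uniform estimate for small data passes to the linearization, so it suffices to prove optimality there. Let $X_n$ be a unit eigenvector for the eigenvalue (8). Then $\|X_n\|_{\mathcal D}=\mathcal O(\omega_n)$. By (6) and $F(\varsigma_n)\to0$, the outputs of $e^{\varsigma_nt}X_n$ have norm at most $C\sqrt T/\omega_n$ in $L_2(0,T)$.

By (17), the linearized solution starting at $X_n$ differs from $e^{\varsigma_nt}X_n$ by at most $C\sqrt T/\omega_n$ on $[0,T]$. At $T=\varepsilon\omega_n^2$, with $\varepsilon$ small and fixed, its norm is therefore at least $1/2$. This proves (ii).

*Step 6: exact convergence.* If $\omega=\omega_n$, then $\beta(D,t)\equiv0$, and $2D$ is an odd multiple of $\Pi/2$. The function $h$ of Step 1 has only odd harmonics, so $v^\Pi(D,t)=h(t+D)+h(t-D)=0$. Thus (iii) follows from (i). □

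### 4.2 Bandwidth below the Threshold

For real $\nu$, define

$$\Gamma(\nu)=\lambda-c-b\,W(i\nu)\Big[b-\Big(b+\frac\lambda2\Big)F(i\nu)\Big].$$

Let $\mathcal E\subset\mathbb R/\mathbb Z$ be the open set of residues $\frac12-\nu D/\pi$ with $\operatorname{Re}\Gamma(\nu)>0$.

**Theorem 2.** *Let Assumption 1 hold, and let $c<c^*$.*

*(i) There are intervals of admissible frequencies, of positive length and tending to infinity, such that for each $R$ all but finitely many of them contain no $R$-stable frequency.*

*(ii) For each $R$, the $R$-stable frequencies have upper density at most $1-|\mathcal E|$. One has $|\mathcal E|>0$ if $c<c^*/2$. Moreover, $|\mathcal E|\to1$ as $a\to0$ with the other parameters fixed.*

**Proof.**

*Step 1: an instability criterion.* Take $R$-regular solutions along a sequence $\omega\to\infty$, together with integers $n\to\infty$. Put

$$s=i\mu_n+\kappa\sigma/\omega_n^2,\qquad \operatorname{Re}\sigma>0 .$$

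Suppose that $\mathbf W\mathbf M\to\mathbf K(\sigma)$ in norm for each $\sigma$. Suppose also that $I+\mathbf K(\sigma)$ is singular at some $\sigma_0$ but not at every $\sigma$. We show that the solutions are eventually unstable.

The convergence is locally uniform, since the family is bounded and analytic. By the analytic Fredholm theorem, $I+\mathbf K$ is invertible on a small circle around $\sigma_0$. The inverses of $I+\mathbf W\mathbf M$ are thus eventually uniformly bounded on that circle. They must have a singularity inside, since otherwise the maximum principle would make $I+\mathbf K(\sigma_0)$ invertible.

Hence $I+\mathbf W\mathbf M$ has a null vector $z\ne0$ for some $s$ with $\operatorname{Re}s>0$. Set

$$d(t)=-\sum_j(\mathbf Mz)_je^{s_jt},\qquad X(t)=\int_{-\infty}^te^{\mathcal A(t-t')}Bd(t')\,dt' .$$

This is a nonzero solution of the linearization, and $X(t+\Pi)=e^{s\Pi}X(t)$. The derivative of the period map therefore has spectral radius greater than one.

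The period map is smooth. By [9, Theorem 5.1.5], the origin is unstable for a map $x\mapsto Lx+\mathcal O(\|x\|^2)$ on a Banach space whenever $L$ has spectral radius greater than one. This proves the criterion.

*Step 2: proof of (i).* By Lemma 6, fix $\gamma>0$ such that $\rho-\frac{i\gamma}4\partial_\phi^2$ has an eigenvalue with real part greater than $c-\lambda$. For odd $N\to\infty$, let $\Delta=N\pi/D$. Choose $n\equiv\lfloor N/4\rfloor\pmod N$ with $\Delta^2/\omega_n\to\gamma$. The intervals are

$$\big|2\omega-\Delta(1-\kappa/\omega_n^2)\big|\le N^{-6}.$$

They are admissible for large $N$, because $N$ is odd. Take any sequence of frequencies from them.

For $j=\mathcal O(N)$, we have $\operatorname{Im}s_j=\omega_n+j\Delta/2+o(1)$. The choice of $n$ then gives $\min_j|s_j|\to\infty$. Hence $\mathbf F\to0$ and $\mathbf M\to\rho$ in norm.

Suppose that $\Sigma(s_j)$ is bounded along some sequence $j=j(N)$. Its real part forces $j=\mathcal O(N)$. For odd $j$, $\operatorname{Im}s_j$ is asymptotically midway between two natural frequencies, so eventually $j=2k$. With $x=1+k\Delta/\omega_n$, the nearest natural frequency is $x\omega_n$, and

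$$\Sigma(s_{2k})=x^2\sigma-i\,x\omega_n(x-1)^2+\mathcal O(1/N).$$

Since $|x\omega_n|\to\infty$, boundedness forces $x\to1$. The identity $\omega_n(x-1)^2=k^2\Delta^2/\omega_n$ then forces $k$ to be bounded. For fixed $k$, we get $\Sigma(s_{2k})\to\sigma-i\gamma k^2$.

By Lemma 2, $\mathbf W$ therefore converges in norm to the diagonal operator with entries

$$w_{2k}=\frac1{\lambda-c-\sigma+i\gamma k^2},\qquad w_{2k+1}=0 .$$

So $I+\mathbf K(\sigma)$ is singular exactly when $\sigma+c-\lambda$ is an eigenvalue of the operator in Lemma 6. By the choice of $\gamma$, Step 1 applies.

*Step 3: proof of (ii).* Let $\chi\in\mathcal E$ be irrational, and let $\nu$ correspond to it, with $\operatorname{Re}\Gamma(\nu)>0$. Suppose that $\omega\to\infty$ and $2\omega D/\pi\to\chi$ modulo one. Choose $n$ with $\omega_n-2\omega\to\nu$. Then

$$W(s_0)\to\frac1{\lambda-c-\sigma},\qquad W(s_{-2})\to W(i\nu).$$

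All other entries of $\mathbf W$ tend to zero uniformly. Indeed, a bounded $\operatorname{Re}\Sigma(s_j)$ forces $j$ to be bounded. For each fixed $j\ne0,-2$, the irrationality of $\chi$ keeps $\operatorname{Im}s_j$ away from the natural frequencies. Also, $\mathbf F$ converges in norm, and only its entry at $j=-2$ survives.

Irrationality also gives $W(ik\omega)\to0$ for each $k\ne0$. Since $d$ is bounded along regular solutions, $Z_k^\Pi\to0$ for $k\ne0$. Moreover $Z_0^\Pi=\vartheta_0^\Pi\to0$, because $F(0)=1$. The Fourier coefficients of $g$ thus tend to those of $-\lambda\cos2\phi$.

As $\mathbf W$ and $\mathbf F$ have finite-rank limits, $\mathbf W\mathbf M$ converges in norm. The equation $(I+\mathbf K)z=0$ reduces to

$$z_{-2}=-bW(i\nu)z_0,\qquad (\lambda-c-\sigma)z_0+\Big[b-\Big(b+\frac\lambda2\Big)F(i\nu)\Big]z_{-2}=0 .$$

It has a nonzero solution exactly when $\sigma=\Gamma(\nu)$, so Step 1 applies.

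Each irrational $\chi\in\mathcal E$ therefore has a neighborhood that $2\omega D/\pi$ avoids, modulo one, for all large $R$-stable $\omega$. Finitely many such neighborhoods cover a compact set of irrationals whose measure is arbitrarily close to $|\mathcal E|$. This gives the density bound.

Next, $\Gamma(\mu_n)\to\lambda-c+b^2/(c-\lambda)$ as $n\to\infty$. This limit is positive when $c<c^*/2$, so the open set $\mathcal E$ is then nonempty.

Finally, as $a\to0$ we have $b\to\infty$ and $\operatorname{Re}\Gamma/b^2\to-\mathcal N/|q|^2$, by (11) with $g_0=0$. On each residue class with $\tau$ finite, $\mathcal N\to-\infty$ as $\nu\to\infty$. Every residue but one thus belongs to $\mathcal E$ for all small $a$, and dominated convergence gives $|\mathcal E|\to1$. □

## 5 Numerical Results

The values below are evaluations of the formulas above, not simulations. The example in [15] has $D=1$, $H=-2$, $y^*=5$, $K=0.1$, $a=0.1$ and $c=10$. Hence

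$$\lambda=0.2,\qquad b=199.8,\qquad c^*=400 .$$

The gain $c_0$ is not reported there. Assumption 2 holds for every $c_0\ge0.2$, and for these gains the threshold is 2000 times the value given by averaging.

The choice $c=10$ falls under Theorem 2. To quantify this, take $c_0=0.5$ and consider $\nu\in[5\pi,6\pi]$ with $|\tan\nu|\le5$. With $g_0=0$, we have $|r|\le0.32$, $|q|\le86$ and

$$\mathcal N\le0.68\,(0.2-24.67)+0.55\cdot25<-2.8 .$$

By (11),

$$\operatorname{Re}\Gamma=-9.8+\frac{-b^2\mathcal N+\frac12b\lambda\,r\operatorname{Re}q}{|q|^2}>5 .$$

Thus $|\mathcal E|\ge\frac2\pi\arctan5>0.87$. With these gains, the average system is asymptotically stable, yet more than 87% of large dither frequencies admit no stable regular solution. This statement is asymptotic in $\omega$ and does not decide the value $\omega=7.5$ simulated in [15].

## 6 Conclusion

For the filtered controller of [15], under Assumptions 1 and 2, stability at all sufficiently high dither frequencies is decided by the peak of the Hessian estimate. The threshold is $c^*=8KDy^*/a^2$. It depends on the optimal value $y^*$, which does not appear in the average system, and it grows as the dither amplitude is reduced. Above it the loop converges locally, at the optimal uniform rate $t^{-1/2}$ for smooth data. Between $KD|H|$ and $c^*$, stability fails at arbitrarily high frequencies.

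The case $c=c^*$, and the threshold when Assumption 2 fails, remain open. The unstable modes constructed here grow slowly, at rates of order $\omega^{-4}$ in Theorem 2(i) and $\omega^{-2}$ in Theorem 2(ii). Internal damping of the string or a washout filter on $y$ would change the loop and is not covered. The same is true of the placement in [2], which keeps the damping term outside the filter and is a natural candidate for removing the obstruction.
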